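\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{mydef}{Definition}[section]
\newtheorem{myrem}{Remark}[section]
\newtheorem{mytheo}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mycoro}{Corollary}[section]
\newtheorem{myprop}{Proposition}[section]
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Off}{Off}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}

\title{The Exact Distortion of a Set by an $\alpha$-subexponential Random Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A subgaussian random matrix distorts a set by at most a multiple of its Gaussian width. For $\alpha$-subexponential matrices, $0<\alpha\le2$, recent bounds replace this width by Talagrand's functional $\gamma_\alpha$, which can be far too large.

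We determine, up to constants, the distortion of an arbitrary bounded set $T$ by $BA$, where $B$ is any fixed matrix and $A$ has independent entries with tails of order $\exp(-t^\alpha)$. A subset of the sphere enters the answer through only two numbers, its Gaussian width and its Weibull width. For matrices with independent columns and dependent entries, we show that the Weibull width alone gives the worst case.

As a consequence we find the optimal embedding dimension for every set and every accuracy. It contains a term that is needed precisely when $4/3<\alpha<2$.
\end{abstract}

\maketitle

\section{Introduction}

A random matrix $A\in\R^{m\times n}$ is useful for dimension reduction or sparse recovery to the extent that it preserves the lengths of the vectors in a given set $T\subset\R^n$. For Gaussian matrices the error is measured by the Gaussian width of $T$ \cite{Gor}. The same holds in two subgaussian models: products $BA$ with $B$ fixed and independent isotropic rows in $A$ \cite{JLPY}, and matrices with independent columns of fixed length \cite{PV}.

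Less is known for heavier tails. Sets of sparse vectors were treated in \cite{ALPT,GLPT}. For $T\subset S^{n-1}$ and isotropic unconditional log-concave rows, Mendelson and Paouris \cite{MP} bounded $\sup_T|\|Ax\|_2^2-m|$ by a multiple of $\sqrt m\,w_1(T)+w_1(T)^2$, with $w_1$ as defined below. For independent columns, Bartl and Mendelson \cite{BM} obtained the Gaussian bound up to logarithmic factors and a thin-shell term. The uniform Hanson--Wright inequalities of \cite{DS,DSUW} give bounds in terms of $\gamma_\alpha$-functionals.

Recently Diao, Hu, Ulyanov and Wang \cite{DHUW} extended both subgaussian models to all $\alpha\in(0,2]$. For independent centered isotropic rows with $\psi_\alpha$-norm at most $K$, their estimate is
\begin{equation}\label{old}
\E\sup_{x\in T}\bigl|\|BAx\|_2-\|B\|_\HS\|x\|_2\bigr|\le C(\alpha)K^{4/\alpha}\|B\|_\op\bigl(\gamma_\alpha(T)+\rad(T)\bigr),
\end{equation}
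where $\rad(T)=\sup_T\|x\|_2$. The same functional appears in their column-wise theorem. The price of heavy tails in \eqref{old} is the same for every $m$ and for every $B$ of a given norm. Yet the central limit theorem suggests that many rows, or a multiplier that mixes them, should remove this price. We therefore ask:
\begin{quote}
For which pairs $(B,T)$ does $BA$ feel the tails of the entries of $A$, and by exactly how much?
\end{quote}

Fix $\alpha\in(0,2]$. For $0<\beta\le2$, let $\xi^{(\beta)}$ have independent coordinates with density proportional to $e^{-|t|^\beta}$, and define the \emph{Weibull width}
\[
w_\beta(T)=\E\sup_{x\in T}|\ip{\xi^{(\beta)}}{x}|.
\]
Thus $w_2$ is a multiple of the Gaussian width of $T\cup(-T)$. Put $\beta^*=\beta/(\beta-1)$ if $\beta>1$, and $\beta^*=\infty$ otherwise. Let $\mathbb B_\beta=\{h\in\R^m:\sum_j|h_j|^\beta\le1\}$ and $\|B\|_{\beta\to2}=\sup_{h\in\mathbb B_\beta}\|Bh\|_2$. For $\beta\le1$ this is the largest length of a column of $B$.

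\subsection{Entry-wise $\alpha$-subexponential model}
With $g$ standard Gaussian in $\R^m$, set
\begin{equation}\label{Phi}
\begin{split}
\Phi(B,T)={}&w_2(T)\|B^\top B\|_\HS+w_2(T)^2\|B\|_\op^2\\
&+w_\alpha(T)\,\E\|B^\top Bg\|_{\alpha^*}+w_\alpha(T)^2\|B\|_{\alpha\to2}^2 .
\end{split}
\end{equation}
Let $\Phi_u(B,T)$ be the same expression with each $w_\beta(T)$ replaced by $w_\beta(T)+u^{1/\beta}$.

\begin{mytheo}[Entry-wise model]\label{thm:entry}
Let $B\in\R^{l\times m}$ be fixed and nonzero. Let $A\in\R^{m\times n}$ have independent centered entries $a_{ji}$ of variance one, with $\|a_{ji}\|_{\psi_\alpha}\le K$. For nonempty $T\subset S^{n-1}$ put
\[
Z=\sup_{x\in T}\bigl|\|BAx\|_2^2-\|B\|_\HS^2\bigr|.
\]
Then $\E Z\le C(\alpha)K^2\Phi(B,T)$. For $u\ge1$, we have $Z\le C(\alpha)K^2\Phi_u(B,T)$ with probability at least $1-e^{-u}$. If in addition
\begin{equation}\label{low}
\text{each $a_{ji}$ is symmetric and }\ \Pb(|a_{ji}|\ge t)\ge L^{-1}e^{-Lt^\alpha}\quad(t\ge0),
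\end{equation}
then $\E Z\ge c(\alpha,L)\,\Phi(B,T)$.
\end{mytheo}

The first line of \eqref{Phi} is the answer for a Gaussian matrix, so the second line is the price of the tails. The theorem also determines the left side of \eqref{old} for every bounded set.

\begin{mycoro}\label{cor:general}
Let $A,B$ be as in Theorem~\ref{thm:entry}, and let $T\subset\R^n$ satisfy $0<\rad(T)<\infty$. Write $T[r]=\{x/\|x\|_2:x\in T,\ \|x\|_2\ge r\}$ and
\[
\Psi=\sup_{0<r<\rad(T)}r\min\Bigl\{\frac{\Phi(B,T[r])}{\|B\|_\HS},\ \Phi(B,T[r])^{1/2}\Bigr\}.
\]
Then
\[
c(\alpha,K,L)\,\Psi\le\E\sup_{x\in T}\bigl|\|BAx\|_2-\|B\|_\HS\|x\|_2\bigr|\le C(\alpha)K^2\,\Psi ,
\]
where only the lower bound requires \eqref{low}. Moreover,
\[
\Psi\le C(\alpha)\bigl(\|B\|_\op w_2(T)+\|B\|_{\alpha\to2}w_\alpha(T)\bigr).
\]
\end{mycoro}

Without a multiplier the formula has three terms.

\begin{mycoro}\label{cor:id}
For nonempty $T\subset S^{n-1}$, up to constants depending only on $\alpha$,
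\[
\Phi(I_m,T)\asymp\sqrt m\,w_2(T)+m^{1-1/\alpha}w_\alpha(T)+w_\alpha(T)^2 .
\]
\end{mycoro}

The coefficient of $\sqrt m$ is the Gaussian width for every $\alpha$, whereas it is $w_1(T)$ in \cite{MP} and $\gamma_\alpha(T)+1$ in \eqref{old}. One always has $w_\alpha(T)\le C(\alpha)(\gamma_\alpha(T)+\rad(T))$ by \cite[Theorem 2.2]{DHUW}. The gap can be polynomial: $w_\alpha(S^{n-1})\asymp\sqrt n$, while $\gamma_\alpha(S^{n-1})\asymp n^{1/\alpha}$.

\subsection{Column-wise $\alpha$-subexponential model}
The second result allows dependence inside each column.

\begin{mytheo}[Column-wise model]\label{thm:col}
Let $A\in\R^{m\times n}$ have independent centered columns $A_i$. Suppose that $\|A_i\|_{\psi_\alpha}\le K$ and $\bigl\|\|A_i\|_2-\lambda\bigr\|_{\psi_\alpha}\le K$ for some $\lambda\ge0$ and all $i$. Then for every bounded nonempty $T\subset\R^n$,
\[
\E\sup_{x\in T}\bigl|\|Ax\|_2-\lambda\|x\|_2\bigr|\le C(\alpha)K\,w_\alpha(T).
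\]
For $u\ge1$, the supremum is at most $C(\alpha)K(w_\alpha(T)+u^{1/\alpha}\rad(T))$ with probability at least $1-e^{-u}$.
\end{mytheo}

When $\|A_i\|_2=\lambda$ almost surely, this improves \cite[Theorem 1.2]{DHUW} from $\gamma_\alpha$ to $w_\alpha$ under the same hypotheses. In the class of Theorem~\ref{thm:col} the bound is sharp for every $T$, as the single row $(\xi^{(\alpha)})^\top$ with $\lambda=0$ shows.

\begin{myrem}[On dependence inside a row]
Unlike \eqref{old}, our bounds do not extend to arbitrary isotropic rows when $\alpha<2$. Let $U$ be an orthogonal matrix with entries $\pm n^{-1/2}$, and let $T$ be the set of its columns. Then $w_\alpha(T)\asymp\sqrt{\log n}$ by Proposition~\ref{facts} below. However, the single row $(U\xi^{(\alpha)})^\top$, scaled to be isotropic, distorts $T$ by order $(\log n)^{1/\alpha}$. So the row-wise and column-wise models are governed by different functionals.
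\end{myrem}

\subsection{Methodological remarks}
Both upper bounds rest on a bilinear comparison inequality, Theorem~\ref{thm:bil}. For independent entries and $1\le\alpha\le2$, the case that we need is the Chevet inequality of Lata\l a and Strzelecka \cite{LS2}. Their proof describes $w_\alpha$ by chaining with moments of increments, and that description fails for $\alpha<1$, already on the sphere. We instead halve, step by step, the information that a maximizer carries about the matrix.

Information constraints with a fixed marginal come from Liu \cite{Liu}. The telescoping in Lemma~\ref{lem:compress} adapts the perturbed-leader argument \cite{KV} and is close to Zadik's area identity \cite{Zad}; see also \cite{HWW,PZ}. The partition in Lemma~\ref{lem:part} is modelled on the density-restoring partitions of \cite{GPW}. The self-bounding step in Section~4 follows \cite{ALPT,KMR}. For a single vector $x$, the counterparts of \eqref{Phi} are the moment estimates for chaoses in \cite{AL,KoL}.

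Section~2 collects tools and proves the bilinear inequality. Sections~3 and~4 prove the two main theorems, and Section~5 gives applications.

\section{Preliminaries}
From now on $c,C$ and the constants in $\lesssim,\asymp$ depend only on $\alpha$ unless indicated otherwise, and $\beta\in\{\alpha,2\}$. We write $\xi=\xi^{(\alpha)}$. The matrices $\Xi,\Xi'\in\R^{m\times n}$ have independent entries distributed as $\xi_1$, and $\varepsilon_k$ are independent random signs. Suprema over bounded sets reduce to finite sets by continuity and monotone convergence.

\subsection{$\alpha$-subexponential variables and Weibull widths}
As usual, $\|\eta\|_{\psi_\alpha}=\inf\{t>0:\E e^{|\eta/t|^\alpha}\le2\}$. For a random vector we take the supremum over its marginals in unit directions. We use the elementary bounds $ce^{-2t^\alpha}\le\Pb(|\xi_1|>t)\le Ce^{-t^\alpha/2}$ and
\begin{equation}\label{par}
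|z+r|^\beta+|z-r|^\beta\le2(z^2+r^2)^{\beta/2}\le2|z|^\beta+2|r|^\beta .
\end{equation}

\begin{myprop}\label{facts}
\begin{enumerate}
\item[(a)] Let $(\eta_k)$ and $(\eta_k')$ be sequences of independent symmetric variables with $\Pb(|\eta_k|>t)\le\kappa\Pb(\kappa|\eta_k'|>t)$ for all $t>0$, where $\kappa\ge1$. Then $\E\|\sum\eta_kv_k\|\le\kappa^2\E\|\sum\eta_k'v_k\|$ for all vectors $v_k$ in a seminormed space.
\item[(b)] For $p\ge1$, $\|\ip{\xi^{(\beta)}}{y}\|_{L^p}\lesssim\sqrt p\|y\|_2+p^{1/\beta}\|y\|_{\beta^*}$.
\item[(c)] $w_\beta(\bigcup_{k\le N}S_k)\lesssim\max_kw_\beta(S_k)+(1+\log N)^{1/\beta}\max_k\rad(S_k)$.
\end{enumerate}
\end{myprop}

Part (a) is \cite[Lemma 4.6]{LT}. Part (b) follows from \cite{GK} for $\beta\ge1$, and from \cite{HMO} and H\"older's inequality for $\beta<1$. Part (c) follows by taking $p=1+\log N$ in the inequality
\[
\Bigl\|\sup_{x\in S}|\ip{\xi^{(\beta)}}{x}|\Bigr\|_{L^p}\lesssim w_\beta(S)+\sup_{x\in S}\|\ip{\xi^{(\beta)}}{x}\|_{L^p}
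\]
of \cite{LS1}. By (a), $\rad(T)\lesssim w_2(T)\lesssim w_\alpha(T)$. We freely combine (a) with symmetrization.

The next lemma turns bounds in expectation into tail bounds.

\begin{mylem}\label{lem:copies}
Let $u\ge1$ and $N=\lceil e^u\rceil$. Form $\tilde A$ by placing $N$ independent copies of $A$ side by side. Let $\tilde T\subset\R^{nN}$ be the union of $N$ copies of $T$, one in each block of coordinates. Then $w_\beta(\tilde T)\lesssim w_\beta(T)+u^{1/\beta}\rad(T)$. If $F\ge0$ is continuous and $\E\sup_{\tilde T}F(\tilde Ax,\|x\|_2)\le s$, then $\Pb(\sup_TF(Ax,\|x\|_2)>2s)\le e^{-u}$.
\end{mylem}

\begin{proof}
The first claim is Proposition~\ref{facts}(c). Let $q$ be the probability in the second. The supremum over $\tilde T$ is a maximum of $N$ independent copies, so Markov's inequality gives $(1-q)^N\ge1/2$. Hence $q\le1/N$.
\end{proof}

\subsection{A bilinear comparison inequality}
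For $0<b\le a$ let $\varphi(t)=\min\{(t/a)^2,|t/b|^\alpha\}$, and for a vector let $\varphi(v)=\sum_i\varphi(v_i)$. The function $\sqrt\varphi$ is subadditive, $\varphi(a)=1$, and
\begin{equation}\label{scale}
s^\alpha\varphi(t)\le\varphi(st)\le s^2\varphi(t)\qquad(s\ge1).
\end{equation}

\begin{mydef}
A random vector $V$ is of \emph{type $(a,b)$} if $V=\theta W$, where $\theta$ is any random variable with values in $[0,1]$ and, conditionally on some $\sigma$-field, the coordinates of $W$ are independent, centered and satisfy $\Pb(|W_i|\ge t)\le2e^{-\varphi(t)}$ for $t\ge0$.
\end{mydef}

\begin{mytheo}\label{thm:bil}
Let $T\subset\R^n$ and $S\subset\R^m$ be finite and nonempty, and let $M$ be a random $n\times m$ matrix. Suppose that $My$ is of type $(a,b)$ for every $y\in S$, and that $M^\top x$ is of type $(a',b')$ for every $x\in T$. Then
\[
\Bigl\|\max_{x\in T,\,y\in S}|\ip{x}{My}|\Bigr\|_{L^2}\lesssim\mathcal W:=aw_2(T)+bw_\alpha(T)+a'w_2(S)+b'w_\alpha(S).
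\]
\end{mytheo}

We need two lemmas. Below, $\KL$ is relative entropy and $I(\cdot\,;\cdot)$ is mutual information.

\begin{mylem}\label{lem:part}
Let $V$ be of type $(a,b)$ under $\Pb$, and let $Q$ be a probability measure with bounded density with respect to $\Pb$. There is a countable partition $\mathcal G$ such that
\[
\E_Q\,\varphi\bigl(\E_Q[V\mid\mathcal G]\bigr)\lesssim1+\KL(Q\|\Pb).
\]
\end{mylem}

\begin{proof}
By scaling, assume $a=1$.

\emph{Step 1: One cell.} We show that if $Q\le e^h\Pb$, then some event $E$ satisfies $Q(E)\ge e^{-h}$ and $\varphi(\E_Q[V\mid E])\lesssim1+h$.

For $k\in\{0,1,\dots\}^n$ let $|k|=\sum k_i$ and $E_k=\{\varphi(W_i)\ge3k_i\text{ for all }i\}$. Since $2e^{-3j}\le e^{-2j}$ for $j\ge1$, we have $Q(E_k)\le e^{h-2|k|}$. Choose $k$ maximizing $e^{|k|}Q(E_k)$, and put $E=E_k$. The maximum is at least $1$, so $|k|\le h$ and $Q(E)\ge e^{-h}$. Let $Q'=Q(\cdot\mid E)\le e^{2h}\Pb$ and $v=\E_{Q'}V$.

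By maximality, $Q'(\varphi(W_i)\ge3(k_i+j))\le e^{-j}$ for all integers $j\ge0$. Define $t_i>0$ by $\varphi(t_i)=1+k_i$. By \eqref{scale},
\[
|W_i|\le t_i\max\{1,(\varphi(W_i)/(1+k_i))^{1/\alpha}\},
\]
and therefore $\E_{Q'}W_i^2\lesssim t_i^2$. It follows that $\varphi(v_i)\lesssim1+k_i$. So the indices with $k_i\ge1$ contribute at most $Ch$ to $\varphi(v)$.

On $J=\{i:k_i=0\}$ we have $t_i=1$. Let $\tau(s)$ be the point of $[-1,1]$ nearest to $s$, so that $e^{\tau(s)}\le1+s+2s^2$ and $|s-\tau(s)|\le s^2$. For $z\in\R^J$ put $H=\sum_{i\in J}\tau(z_iW_i)$. Conditional independence and centering give $\E_\Pb e^H\le e^{C\|z\|_2^2}$. By Jensen's inequality,
\[
\ip{z}{v_J}\le\E_{Q'}H_++C\|z\|_2^2\le\log\E_{Q'}(1+e^H)+C\|z\|_2^2\le1+2h+C_0\|z\|_2^2 .
\]
The choice $z=v_J/(2C_0)$ gives $\varphi(v_J)\le\|v_J\|_2^2\lesssim1+h$.

\emph{Step 2: Exhaustion.} Let $f=dQ/d\Pb$, $\Omega_j=\{\lceil\log_+f\rceil=j\}$ and $q_j=Q(\Omega_j)$. We remove cells from $\Omega_j$ one at a time. If the remaining set has $Q$-mass $s>0$, apply Step~1 to $Q$ conditioned on it, with $h=j+\log(1/s)$. The new cell has mass at least $e^{-j}s^2$, so the cells exhaust $\Omega_j$ up to a null set. Their total contribution is at most
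\[
C\int_0^{q_j}\bigl(1+j+\log(1/s)\bigr)\,ds=Cq_j\bigl(2+j+\log(1/q_j)\bigr).
\]
It remains to sum over $j$. We have $\sum q_j\log(1/q_j)\le\sum q_j\log2^{j+1}$ and $\sum jq_j\le1+\E_Q\log_+f\le2+\KL(Q\|\Pb)$.
\end{proof}

\begin{mylem}\label{lem:compress}
Let $\mu$ be a law on a finite set $T\subset\R^n$, let $\kappa\ge1$, and let $p_k=2^kp_0>0$. For $k=1,\dots,N$ let $(X_k,R_k)$ be random pairs with $X_k\sim\mu$, where $R_k\in\R^n$ is integrable, countably valued, and satisfies $\E\varphi(R_k)\le\kappa p_k$. Then there are Markov kernels producing $\hat X_k\sim\mu$ from $(X_k,R_k)$ such that
\[
I(\hat X_k;X_k,R_k)\le p_k/4,\qquad\sum_{k=1}^N\E\ip{X_k-\hat X_k}{R_k}\le(48\kappa)^{1/\alpha}\bigl(aw_2(T)+bw_\alpha(T)\bigr).
\]
\end{mylem}

\begin{proof}
Realize all pairs on one space with a common $X_k=X$. Let $\zeta=a\xi^{(2)}+b\xi^{(\alpha)}$, with the two summands independent of each other and of the pairs. Put
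\[
\delta=(48\kappa)^{-1/\alpha},\qquad U_k=R_1+\dots+R_k,\qquad\zeta_k=\zeta+\delta U_k\qquad(0\le k\le N).
\]
Among the couplings of $\mu$ with the law of $\zeta_k$, choose one that maximizes the expected inner product. Draw $\hat X_k$ from $\zeta_k$ according to this coupling, with fresh randomness. The required kernel is the conditional law of $\hat X_k$ given $(X,R_k)$.

\emph{Step 1: The loss.} Let $\Lambda_k=\E\ip{\hat X_k-X}{\zeta_k}$. Since $X$ and all the $\hat X_k$ have law $\mu$, optimality gives $\Lambda_N\ge0$ and
\[
\Lambda_{k-1}\ge\E\ip{\hat X_k-X}{\zeta_{k-1}}=\Lambda_k+\delta\,\E\ip{X-\hat X_k}{R_k}.
\]
Sum over $k$ and use $\Lambda_0\le aw_2(T)+bw_\alpha(T)$.

\emph{Step 2: The information.} By \eqref{par}, the relative entropy of $\xi_1^{(\beta)}+r$ with respect to $\xi_1^{(\beta)}$ is
\[
\E|\xi_1^{(\beta)}+r|^\beta-\E|\xi_1^{(\beta)}|^\beta\le|r|^\beta .
\]
In each coordinate a shift can be assigned to either summand of $\zeta$. So data processing gives $\KL(\zeta+v\|\zeta)\le\varphi(v)$ for fixed $v$. By \eqref{scale}, subadditivity of $\sqrt\varphi$ and Minkowski's inequality,
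\[
I(\hat X_k;X,R_k)\le I(\zeta_k;U_k)\le\E\varphi(\delta U_k)\le\delta^\alpha\Bigl(\sum_{j\le k}\sqrt{\kappa p_j}\Bigr)^2\le12\delta^\alpha\kappa p_k=p_k/4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bil}]
We may assume $T=-T$ and $\mathcal W>0$. Let $Z_*=\max\ip{x}{My}$, which is in $L^2$. For $u\ge1$ define
\[
\mathcal E(u)=\sup\{\E fZ_*:0\le f\le e^u,\ \E f=1\}\le e^{u/2}\|Z_*\|_{L^2}.
\]
Fix such an $f$ and draw the sample point $\omega$ from $f\Pb$. Let $\mu,\nu$ be the laws of the two components of a measurable maximizer. A \emph{selector} is a pair $(X,Y)$, jointly distributed with $\omega$, such that $X\sim\mu$ and $Y\sim\nu$. Let $F(p)$ be the supremum of $\E\ip{X}{MY}$ over selectors with $I(\omega;X,Y)\le p$. Put $p_k=2^ku$ and choose $N\ge1$ with $p_N\ge\log(|T||S|)$. Then $F(p_N)=\E fZ_*$.

\emph{Step 1: Halving the information.} For $k=1,\dots,N$ take a selector $(X_k,Y_k)$ with information at most $p_k$ and value at least $F(p_k)-\mathcal W/N$. The conditional laws of $\omega$ given $(X_k,Y_k)$ have bounded densities with respect to $\Pb$. Their mean relative entropy is at most $p_k+u$.

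Apply Lemma~\ref{lem:part} with $V=My$ on each event $\{(X_k,Y_k)=(x,y)\}$. This gives a countable partition $\mathcal G_k$ which determines $(X_k,Y_k)$, and for which $R_k=\E[MY_k\mid\mathcal G_k]$ satisfies $\E\varphi(R_k)\lesssim p_k$. Draw $\hat X_k$ from $(X_k,R_k)$ by the kernels of Lemma~\ref{lem:compress}. Given $\mathcal G_k$, it is independent of $\omega$, so
\[
\sum_k\E\ip{X_k-\hat X_k}{MY_k}=\sum_k\E\ip{X_k-\hat X_k}{R_k}\lesssim\mathcal W .
\]
Also $I(\hat X_k;\omega,X_k,Y_k)\le p_k/4$, and the chain rule gives $I(\omega;\hat X_k,Y_k)\le5p_k/4$.

Repeat the construction for the selectors $(\hat X_k,Y_k)$, with the roles of the two sets exchanged. We obtain $\hat Y_k\sim\nu$ with $I(\hat Y_k;\omega,\hat X_k,Y_k)\le p_k/4$, at a further total loss of at most $C\mathcal W$. Now
\[
I(\omega;\hat X_k,\hat Y_k)=I(\omega;\hat X_k)+I(\omega;\hat Y_k\mid\hat X_k)\le p_{k-1}.
\]
Hence $\sum_k(F(p_k)-F(p_{k-1}))\lesssim\mathcal W$, that is, $\E fZ_*\le F(u)+C\mathcal W$.

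\emph{Step 2: Selectors with little information.} Take a selector with information at most $u$. Let $\pi$ be the law of $(X,Y)$, and let $\ell$ be the density of $(\omega,X,Y)$ with respect to $f\Pb\otimes\pi$. Since $\E\log_+\ell\le u+1\le2u$, the event $\{\ell>e^{8u}\}$ has probability at most $1/4$. Its contribution to the value is therefore at most $\E f_1Z_*$ for some $0\le f_1\le f$ with $\E f_1\le1/4$. This is at most $\frac14\mathcal E(u+\log4)$.

On the complement, $f\ell\le e^{9u}$. H\"older's inequality under $\Pb\otimes\pi$ bounds this contribution by
\[
e^{9/2}\max_{x,y}\|\ip{x}{My}\|_{L^{2u}}\lesssim u^{1/2+1/\alpha}a\rad(T).
\]
Here we used symmetrization, Khintchine's inequality and $\|W_i\|_{L^q}\lesssim aq^{1/\alpha}$. Altogether,
\[
\mathcal E(u)\le Cu^{1/2+1/\alpha}\mathcal W+\tfrac14\mathcal E(u+\log4).
\]
Since $4^{-j}\mathcal E(u+j\log4)\to0$, iteration yields $\mathcal E(u)\lesssim u^{1/2+1/\alpha}\mathcal W$. Testing with a normalized indicator shows that $\Pb(Z_*>\mathcal E(u))\le e^{-u}$. Integrating this tail completes the proof.
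\end{proof}

\section{Proof of Theorem~\ref{thm:entry}}
Let $T\subset S^{n-1}$ and write $w_\beta=w_\beta(T)\gtrsim1$. Put $\Sigma=B^\top B$ and
\[
D=\E\sup_{x\in T}|\ip{\Xi x}{\Sigma\Xi'x}|.
\]
Let $s_1\ge s_2\ge\cdots$ be the Euclidean lengths of the rows of $\Sigma$, which we list in this order. Then
\begin{equation}\label{rows}
s_1\le\|B\|_\op\|B\|_{\beta\to2},\qquad s_j\le\|\Sigma\|_\HS/\sqrt j .
\end{equation}
We first compare $\E Z$ with $D$, and then prove $D\asymp\Phi(B,T)$. A decoupling inequality that includes the diagonal, as in the first half of the next lemma, appears in \cite{DSUW}.

\begin{mylem}\label{lem:dec}
We have $\E Z\lesssim K^2D$. Under \eqref{low}, also $D\le C(\alpha,L)\E Z$.
\end{mylem}

\begin{proof}
Index the entries by $k=(j,i)$. Regard $c_{kk'}(x)=\Sigma_{jj'}x_ix_{i'}$ as an element of $\ell_\infty(T)$, and set
\[
\Off(v,v')=\sum_{k\ne k'}c_{kk'}v_kv'_{k'},\qquad\Diag(v)=\sum_kc_{kk}v_k .
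\]
With $\circ$ denoting the entrywise product, $Z=\|\Off(A,A)+\Diag(A\circ A-1)\|$ and $D=\E\|\Off(\Xi,\Xi')+\Diag(\Xi\circ\Xi')\|$. By symmetry, $\Off(\Xi,\Xi')$ has mean zero given $\Xi\circ\Xi'$. Jensen's inequality therefore gives
\[
D\asymp\E\|\Off(\Xi,\Xi')\|+\E\|\Diag(\Xi\circ\Xi')\|.
\]
Likewise $\E Z\le\E\|\Off(A,A)\|+\E\|\Diag(A\circ A-1)\|$. For symmetric entries this sum is at most $3\E Z$, by conditioning on $A\circ A$.

As $c_{kk'}=c_{k'k}$, two-sided decoupling \cite[Theorem 3.1.1]{dG} gives $\E\|\Off(A,A)\|\asymp\E\|\Off(A,A')\|$ for an independent copy $A'$. We compare the latter with $\E\|\Off(\Xi,\Xi')\|$ by Proposition~\ref{facts}(a), one argument at a time. For the diagonal terms we symmetrize and use the same proposition with
\[
ce^{-4t^{\alpha/2}}\le\Pb(|\xi_1\xi_2|>t)\le Ce^{-t^{\alpha/2}/2}.
\]
Indeed, $\Pb(a_k^2>K^2t)\le2e^{-t^{\alpha/2}}$, while \eqref{low} gives $\Pb(|a_k^2-1|>t)\ge L^{-1}e^{-2L}e^{-Lt^{\alpha/2}}$.
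\end{proof}

\begin{mylem}\label{lem:upper}
$D\lesssim\Phi(B,T)$.
\end{mylem}

\begin{proof}
\emph{Step 1: Iterating the bilinear inequality.} Let $\mathcal K=w_2\mathbb B_2+w_\alpha\mathbb B_\alpha$. Its support function is $\mathcal N(y)=w_2\|y\|_2+w_\alpha\|y\|_{\alpha^*}$. Let $S\subset\R^m$ be bounded. By Proposition~\ref{facts}(b), the vectors $\Xi^\top y$, $y\in S$, are of type $(C\sup_S\|y\|_2,\,C\sup_S\|y\|_{\alpha^*})$. The vectors $\Xi x$, $x\in T$, are of type $(C,C)$. Theorem~\ref{thm:bil} yields
\[
\E\sup_{x\in T,\,y\in S}|\ip{\Xi x}{y}|\lesssim\sup_{y\in S}\mathcal N(y)+w_\alpha(S).
\]
Apply this first to $S=\Sigma\Xi'T$, and then, for $\Xi'$, to $S=\Sigma\mathcal K$ and $S=\{\Sigma\xi\}$:
\begin{align*}
D&\lesssim\E\sup_{x\in T,\,h\in\mathcal K}|\ip{\Xi'x}{\Sigma h}|+\E\sup_{x\in T}|\ip{\Xi'x}{\Sigma\xi}|\lesssim\sup_{h\in\mathcal K}\|Bh\|_2^2+\E\mathcal N(\Sigma\xi)\\
&\lesssim w_2^2\|B\|_\op^2+w_\alpha^2\|B\|_{\alpha\to2}^2+w_2\|\Sigma\|_\HS+w_\alpha\E\|\Sigma\xi\|_{\alpha^*}.
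\end{align*}

\emph{Step 2: Replacing $\xi$ by $g$.} Put $\sigma=\|B\|_{\alpha\to2}\|\Sigma\|_\HS^{1/2}$. Since $w_\alpha\sigma\le w_\alpha^2\|B\|_{\alpha\to2}^2+\|\Sigma\|_\HS$, it suffices to show $\E\|\Sigma\xi\|_{\alpha^*}\lesssim\E\|\Sigma g\|_{\alpha^*}+\sigma$. For $\alpha>1$, both expectations are of order $\|s\|_{\alpha^*}$, by Jensen's inequality and Proposition~\ref{facts}(b).

For $\alpha\le1$, let $S$ consist of $0$ and the rows of $\Sigma$. Recall that $\gamma_\beta(S,d)$ is the infimum of $\sup_y\sum_{k\ge0}2^{k/\beta}\operatorname{diam}_d\mathcal A_k(y)$ over increasing partitions with $|\mathcal A_0|=1$ and $|\mathcal A_k|\le2^{2^k}$. Generic chaining \cite[Theorem 2.7.14]{Tal}, applied to a common refinement of two such sequences, and Proposition~\ref{facts}(b) give
\[
\E\|\Sigma\xi\|_\infty\lesssim\gamma_2(S,\ell_2)+\gamma_\alpha(S,\ell_\infty).
\]
The first term is at most $C\E\|\Sigma g\|_\infty$ by the majorizing measure theorem \cite{Tal}. The $j$th row has $\ell_\infty$-norm at most $\min\{\|B\|_{\alpha\to2}^2,s_j\}\le\sigma j^{-1/4}$. Isolating the first $2^{2^k}-1$ rows at each level $k\ge1$ gives $\gamma_\alpha(S,\ell_\infty)\lesssim\sigma$.
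\end{proof}

For the lower bound we compare $\Xi$ with matrices of rank one.

\begin{mylem}\label{lem:rank}
Let $h\in\mathbb B_\beta$ and $\eta=\xi^{(\beta)}\in\R^n$. For every seminorm on $\R^{m\times n}$ we have $\E\|h\eta^\top\|\lesssim\E\|\Xi\|$.
\end{mylem}

\begin{proof}
Let $\rho$ be the density of $\xi^{(\beta)}\in\R^m$, and let $F$ be convex with $F\ge F(0)=0$. We have $2F(v)\le F(v+z)+F(v-z)$. The Cauchy--Schwarz inequality and \eqref{par} then give
\begin{align*}
\E F(\xi^{(\beta)})&\ge F(v)\int\min\{\rho(v+z),\rho(v-z)\}\,dz\\
&\ge\tfrac12F(v)\Bigl(\int\sqrt{\rho(v+z)\rho(v-z)}\,dz\Bigr)^2\ge\tfrac12F(v)e^{-2\sum_j|v_j|^\beta}.
\end{align*}
Take $v=4^{-1/\beta}\eta_1h$ and $C_1=2\E e^{|\eta_1|^\beta/2}$. Then
\[
\E F(4^{-1/\beta}\eta_1h)\le C_1\E F(\xi^{(\beta)})\le\E F(C_1\xi^{(\beta)}).
\]
Both vectors are centered, so the inequality between the outer terms extends to every convex $F$ by subtracting an affine function. Apply it to one column at a time. If $\beta=2$, finish with Proposition~\ref{facts}(a).
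\end{proof}

\begin{mylem}\label{lem:lower}
$D\gtrsim\Phi(B,T)$.
\end{mylem}

\begin{proof}
Since $\E\|\Sigma g\|_2\asymp\|\Sigma\|_\HS$, we must show for $\beta\in\{\alpha,2\}$ that $D$ dominates both $w_\beta^2\|B\|_{\beta\to2}^2$ and $w_\beta\E\|\Sigma g\|_{\beta^*}$. Let $\eta,\eta'$ be independent copies of $\xi^{(\beta)}\in\R^n$, and let $G,G'$ be independent standard Gaussian $m\times n$ matrices.

\emph{Step 1: The quadratic terms.} Two applications of Lemma~\ref{lem:rank} give $D\gtrsim\|Bh\|_2^2D_1$ for $h\in\mathbb B_\beta$, where
\[
D_1=\E\sup_{x\in T}|\ip{\eta}{x}\ip{\eta'}{x}|\gtrsim1 .
\]
Lemma~\ref{lem:dec} for a single row, with $\beta$ in place of $\alpha$, gives $w_\beta^2\le\E\sup_T\ip{\eta}{x}^2\lesssim1+D_1$. Thus $D\gtrsim w_\beta^2\|B\|_{\beta\to2}^2$.

\emph{Step 2: The linear terms on a cap.} For $z\in T$ let $T_z=\{x\in T:|\ip{x}{z}|\ge1/2\}$. Choose $h\in\mathbb B_\beta$, a measurable function of $Gz$, with $\ip{h}{\Sigma Gz}=\|\Sigma Gz\|_{\beta^*}$. Replace $\Xi'$ by $G$ using Proposition~\ref{facts}(a), and apply Lemma~\ref{lem:rank} conditionally on $G$. Since $\E[Gx\mid Gz]=\ip{x}{z}Gz$, Jensen's inequality gives
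\[
D\gtrsim\E\sup_{x\in T}|\ip{\eta}{x}\ip{h}{\Sigma Gx}|\ge\E\sup_{x\in T}|\ip{\eta}{x}\ip{x}{z}|\cdot\E\|\Sigma g\|_{\beta^*}\ge\tfrac12w_\beta(T_z)\E\|\Sigma g\|_{\beta^*}.
\]

\emph{Step 3: Separated points.} Let $T_0\subset T$ be maximal with $|\ip{z}{z'}|<1/2$ for all distinct $z,z'\in T_0$. Put $p=1+\log|T_0|$. Sudakov's inequality gives $\sqrt p\lesssim w_2$.

Call $z\in T_0$ good if $\|\Sigma Gz\|_2\ge\|\Sigma\|_\HS/2$. By the Paley--Zygmund inequality each $z$ is good with probability at least $3/16$. So with probability at least $1/12$, at least a tenth of $T_0$ is good. For distinct good $z,z'$,
\[
\|(\Sigma Gz)z^\top-(\Sigma Gz')(z')^\top\|_\HS\ge\|\Sigma Gz\|_2\sqrt{1-\ip{z}{z'}^2}\gtrsim\|\Sigma\|_\HS .
\]
Apply Sudakov's inequality conditionally on $G$; if there is only one good point, use that point alone. We obtain
\[
D\gtrsim\E\max_{z\in T_0}|\ip{G'z}{\Sigma Gz}|\gtrsim\sqrt p\,\|\Sigma\|_\HS .
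\]

\emph{Step 4: Combining the bounds.} The sets $T_z$, $z\in T_0$, cover $T$. By Proposition~\ref{facts}(c), either $w_\beta\lesssim\max_zw_\beta(T_z)$, and Step~2 finishes the proof, or $w_\beta\lesssim p^{1/\beta}$. For the second case we claim that
\begin{equation}\label{split}
\E\|\Sigma g\|_{\beta^*}\lesssim\sqrt p\,s_1+p^{1/2-1/\beta}\|\Sigma\|_\HS .
\end{equation}
If $q=\beta^*<\infty$, the left side is of order $\|s\|_q$. The indices $j\le p$ contribute at most $\sqrt p\,s_1$. For the others, \eqref{rows} gives $(\sum_{j>p}s_j^q)^{1/q}\le p^{1/q-1/2}\|\Sigma\|_\HS$. If $\beta^*=\infty$, the indices $j\le e^p$ contribute at most $C\sqrt p\,s_1$, and the others at most $(3\sum_{j>e^p}s_j^4)^{1/4}\lesssim e^{-p/4}\|\Sigma\|_\HS$. This proves \eqref{split}. With \eqref{rows} and Steps~1 and~3, we conclude that
\[
w_\beta\E\|\Sigma g\|_{\beta^*}\lesssim(w_2\|B\|_\op)(w_\beta\|B\|_{\beta\to2})+\sqrt p\,\|\Sigma\|_\HS\lesssim D.\qedhere
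\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entry}]
The bounds on $\E Z$ follow from Lemmas~\ref{lem:dec}, \ref{lem:upper} and~\ref{lem:lower}. Lemma~\ref{lem:copies} then gives the tail bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
Let $\Delta(T)$ be the supremum in the corollary, and let $\chi(z)=\min\{z/\|B\|_\HS,\sqrt z\}$, a concave increasing function. For $S\subset S^{n-1}$ and the corresponding $Z$, factoring the difference of squares gives $\Delta(S)\le\chi(Z)\le3\Delta(S)$.

Since $\Phi_u\lesssim u^{2/\alpha}\Phi$, Theorem~\ref{thm:entry} gives $\|Z\|_{L^2}\lesssim K^2\Phi(B,S)$. Under \eqref{low}, the Paley--Zygmund inequality yields $\E\Delta(S)\ge c(\alpha,K,L)\chi(\Phi(B,S))$. The lower bound follows from $\Delta(T)\ge r\Delta(T[r])$.

For the upper bound let $r_j=2^{-j}\rad(T)$, so that $\Delta(T)\le\sup_{j\ge1}2r_j\Delta(T[r_j])$. As $w_\beta(T[r_1])\gtrsim1$, we have for $u\ge0$
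\[
\Phi_{u+j}(B,T[r_j])\lesssim\Phi(B,T[r_j])+(u+j)^{2/\alpha}\Phi(B,T[r_1]).
\]
Also $K\gtrsim1$, because the entries have variance one. A union bound gives $\Delta(T)\lesssim K^2(1+u)^{2/\alpha}\Psi$ with probability at least $1-e^{-u}$, and we integrate.

Finally, $\|\Sigma g\|_{\beta^*}\le\|B\|_{\beta\to2}\|Bg\|_2$ implies $\chi(\Phi(B,S))\lesssim\|B\|_\op w_2(S)+\|B\|_{\alpha\to2}w_\alpha(S)$. The last claim follows since $rw_\beta(T[r])\le w_\beta(T)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:id}]
We have $\|I_m\|_{\beta\to2}=1$, and $\E\|g\|_{\alpha^*}\asymp m^{1-1/\alpha}$ for $\alpha>1$. For $\alpha\le1$, both $w_\alpha\E\|g\|_\infty$ and $w_\alpha m^{1-1/\alpha}$ are at most $C(w_\alpha^2+\log(2m))$. This is absorbed by the other terms.
\end{proof}

\section{Proof of Theorem~\ref{thm:col}}
We first control the off-diagonal part of $A^\top A$. This needs no assumption on the lengths of the columns.

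\begin{mylem}\label{lem:off}
Let the columns $A_i$ be independent and centered, with $\|A_i\|_{\psi_\alpha}\le K$. For finite $T$ put
\[
R^2=\max_{x\in T}\sum_ix_i^2\|A_i\|_2^2,\qquad H=\max_{x\in T}\Bigl|\sum_{i\ne j}x_ix_j\ip{A_i}{A_j}\Bigr|.
\]
Then $H\le8Z_0R+32Z_0^2$ for a random variable $Z_0\ge0$ with $\E Z_0\lesssim Kw_\alpha(T)$.
\end{mylem}

\begin{proof}
For $J\subset\{1,\dots,n\}$, let $A_J$ be $A$ with the columns outside $J$ set to zero. With the convention $0/0=0$, define
\[
\Theta_J=\max_{x\in T}\max\{\|A_Jx\|_2,\|A_{J^c}x\|_2\},\quad M_J=\frac{A_J^\top A_{J^c}}{\Theta_J},\quad Z_J=\max_{x,y\in T}|\ip{x}{M_Jy}|.
\]
For $y\in T$ we have $M_Jy=\theta A_J^\top v$, where $v=A_{J^c}y/\|A_{J^c}y\|_2$ and $\theta\in[0,1]$. Conditioning on $A_{J^c}$ shows that this vector is of type $(K,K)$. The same holds for $M_J^\top x$, so Theorem~\ref{thm:bil} gives $\|Z_J\|_{L^2}\lesssim Kw_\alpha(T)$. Set $Z_0^2=2^{-n}\sum_JZ_J^2$.

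The identity $\|A_Jx\|_2^2+\|A_{J^c}x\|_2^2=\|Ax\|_2^2-2\ip{A_Jx}{A_{J^c}x}$ gives $\Theta_J^2\le R^2+H+2Z_J\Theta_J$. Hence $\Theta_J\le R+\sqrt H+2Z_J$. The off-diagonal sum is the average of $4\ip{A_Jx}{A_{J^c}x}$ over $J$. Therefore
\[
H\le4Z_0(R+\sqrt H)+8Z_0^2\le4Z_0R+H/2+16Z_0^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:col}]
Let $T$ be finite, with $r=\rad(T)>0$.

\emph{Step 1: The diagonal.} Put $\eta_i=\|A_i\|_2-\lambda$ and
\[
Z_1=\max_{x\in T}\Bigl(\sum_ix_i^2\eta_i^2\Bigr)^{1/2},\qquad Z_2=\frac1r\max_{x\in T}\Bigl|\sum_ix_i^2\eta_i\Bigr|.
\]
We bound $Z_1$ by Khintchine's inequality. For $Z_2$ we center, symmetrize and apply the contraction principle \cite[Theorem 4.12]{LT} to the maps $t\mapsto t^2/(2r\eta_i)$, which are $1$-Lipschitz for $|t|\le r|\eta_i|$. With Proposition~\ref{facts}(a) this gives
\[
\E Z_1+\E Z_2\lesssim Kr+\E\max_{x\in T}\Bigl|\sum_i\varepsilon_i\eta_ix_i\Bigr|\lesssim Kw_\alpha(T).
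\]
Let $Y=Z_0+Z_1+Z_2$. Since $R\le\lambda r+Z_1$, Lemma~\ref{lem:off} shows that for $x\in T$,
\[
\bigl|\|Ax\|_2^2-\lambda^2\|x\|_2^2\bigr|\le H+2\lambda rZ_2+Z_1^2\lesssim\lambda rY+Y^2 .
\]

\emph{Step 2: One shell.} Suppose $\|x\|_2\ge r/2$ on $T$, and let $d=|\|Ax\|_2-\lambda\|x\|_2|$. The last display gives $d\max\{d,\lambda r/2\}\lesssim\lambda rY+Y^2$, so $d\lesssim Y$. This proves the bound in expectation for such sets. Lemma~\ref{lem:copies} gives the tail bound for them.

\emph{Step 3: All shells.} Apply this tail bound to $\{x\in T:2^{-j}r<\|x\|_2\le2^{1-j}r\}$, $j\ge1$, with $u+j$ in place of $u$. The failure probabilities sum to at most $e^{-u}$, and $2^{-j}(u+j)^{1/\alpha}\lesssim u^{1/\alpha}$ for $u\ge1$. The tail bound for $T$ follows. Integrating it and using $r\lesssim w_\alpha(T)$ completes the proof.
\end{proof}

\section{Applications}
In this section $A$ is as in Theorem~\ref{thm:entry}, and the constants may depend on $\alpha$, $K$ and $L$. Only the lower bounds use \eqref{low}.

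\subsection{The optimal Johnson--Lindenstrauss dimension}

\begin{myprop}
Let $T\subset S^{n-1}$ be nonempty and $0<\varepsilon<1$. The inequality $\E\sup_T|m^{-1}\|Ax\|_2^2-1|\le\varepsilon$ holds if $m\ge Cm_*$, and only if $m\ge cm_*$, where
\[
m_*=\frac{w_2(T)^2}{\varepsilon^2}+\Bigl(\frac{w_\alpha(T)}{\varepsilon}\Bigr)^\alpha+\frac{w_\alpha(T)^2}{\varepsilon}.
\]
The middle term can be deleted, uniformly in $n$, $T$ and $\varepsilon$, if and only if $\alpha\le4/3$ or $\alpha=2$.
\end{myprop}

\begin{proof}
For the first claim, compare each term in Corollary~\ref{cor:id} with $\varepsilon m$. If $\alpha=2$, the middle term equals the first. If $\alpha\le4/3$, then
\[
(w_\alpha/\varepsilon)^\alpha\lesssim(w_\alpha/\varepsilon)^{4/3}=(w_\alpha^2/\varepsilon)^{2/3}(\varepsilon^{-2})^{1/3}\le w_\alpha^2/\varepsilon+\varepsilon^{-2}.
\]
If $4/3<\alpha<2$, let $t=(\log n)^{-1/2}$ and $T=\{\sqrt{1-t^2}\,e_1+te_i:2\le i\le n\}$. Then $w_2\asymp1$ and $w_\alpha\asymp(\log n)^{1/\alpha-1/2}\to\infty$. For $\varepsilon=w_\alpha^{-2}$ the outer terms have order $w_\alpha^4$, while the middle term is $w_\alpha^{3\alpha}$.
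\end{proof}

\subsection{R.I.P. of $\alpha$-subexponential matrices}
Let $\delta_s$ be the supremum of $|m^{-1}\|Ax\|_2^2-1|$ over unit vectors with at most $s$ nonzero coordinates.

\begin{myprop}
For all $m\ge1$ and $1\le s\le n$,
\[
\E\delta_s\asymp\sqrt{\frac{s\log(en/s)}{m}}+\frac{s\log^{2/\alpha}(en/s)}{m}.
\]
\end{myprop}

\begin{proof}
Here $w_\beta$ is the expected Euclidean norm of the $s$ largest coordinates of $\xi^{(\beta)}$ in absolute value. By the standard estimate for order statistics, $w_\beta\asymp\sqrt s\log^{1/\beta}(en/s)$. Divide the formula of Corollary~\ref{cor:id} by $m$. Its middle term is at most $C(s\log(en/s)/m)^{1/\alpha}$, which is absorbed by the other two when $1\le\alpha\le2$. When $\alpha<1$ it is at most $w_\alpha/m\lesssim w_\alpha^2/m$.
\end{proof}

Accuracy $\delta$ therefore requires, and is achieved with, a number of rows of order
\[
\delta^{-2}s\log(en/s)+\delta^{-1}s\log^{2/\alpha}(en/s).
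\]
The bound \eqref{old} gives $\delta^{-2}(s\log(en/s))^{2/\alpha}$. For fixed $\delta$, the order $s\log^{2/\alpha}(en/s)$ is known from \cite{ALPT,GLPT}.

\subsection{Multipliers that remove heavy tails}
Let $\alpha\le1$ and $T\subset S^{n-1}$, and let $B\in\R^{l\times m}$ have orthonormal rows. If $B$ is a coordinate projection and $l\le w_\alpha(T)^2$, Corollary~\ref{cor:general} gives
\[
\E\sup_{x\in T}\bigl|\|BAx\|_2-\sqrt l\bigr|\asymp w_\alpha(T).
\]
If instead all columns of $B$ have the same length, then $\|B\|_{\alpha\to2}=\sqrt{l/m}$ and
\[
\E\sup_{x\in T}\bigl|\|BAx\|_2-\sqrt l\bigr|\lesssim w_2(T)+\sqrt{l/m}\;w_\alpha(T).
\]
The two multipliers have the same singular values, yet the second gives the Gaussian bound as soon as $m\ge l\,w_\alpha(T)^2/w_2(T)^2$.

\end{document}
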